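\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Test Error of the Two-Class Support Vector Machine\\
       Has No Distribution-Free Consistent Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After training a support vector machine (SVM), one would like to know its probability of misclassification without setting data aside. For nearest neighbor rules, this has been known to be possible since the 1970s, uniformly over all distributions and dimensions. We show that it is impossible for the ordinary two-class SVM. Take $n$ training examples in the unit ball of $\R^n$ and any cost parameter $1\le C<\infty$. Then every estimator misses the test error by an absolute constant, with probability at least $2/5$, under some linearly separable distribution. Hence a uniformly consistent estimator exists in dimension $d$ if and only if $d=o(n)$. We also show that leave-one-out cross-validation can be wrong by almost $1$, for the hard margin as well as under strong regularization. The main proof lets the SVM decode a secret sharing scheme by means of a linear-size network whose gates are training points and may therefore be missing.
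\end{abstract}

\section{Introduction}

The support vector machine \cite{cortes} is one of the basic classification methods, and much work has gone into assessing a trained SVM from the data on which it was trained. Examples are cross-validation, the span estimate \cite{vapnikchapelle}, the $\xi\alpha$-estimate \cite{joachims}, and margin and compression bounds \cite{gronlund,hanneke}. Learning theory mostly asks for an upper bound on the risk. Statistical inference asks for more, namely for a number which is close to the risk. For nearest neighbor rules and potential function rules, the leave-one-out estimate is such a number, with an error bound that depends neither on the distribution nor on the dimension \cite{rogers,devroye}. For the SVM, the training error will do if the dimension $d$ is much smaller than the sample size $n$. To our knowledge, it has remained open whether any estimator works without this restriction. This is the case of the SVM in the question of Gastpar, Nachum, Shafer, and Weinberger \cite{gastpar2} as to which algorithms have tight generalization bounds.

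The present article gives a negative answer. Let $f_{D_n,C}$ be the soft-margin SVM with cost parameter $1\le C<\infty$, with or without offset, for inputs in the unit ball of $\R^d$. For every estimator $\hat R$, there is a linearly separable distribution $P$ such that
$$
P^n\Big(\big|\hat R(D_n)-\Risk_P(f_{D_n,C})\big|\ge c\min\{1,d/n\}\Big)\;\ge\;\frac25 ,
$$
where $\Risk_P$ is the probability of misclassification and $c>0$ is an absolute constant. The estimator may know the algorithm and use unlimited computation. For $d\ge n$ the lower bound does not tend to zero, so it excludes every rate of convergence, however slow.

Note that this is a worst-case statement. The hard distributions depend on $n$ and $C$, they require high numerical precision, and the decisive test points lie extremely close to the separating hyperplane. The result says that a guarantee for an error estimate of the SVM needs an assumption on $P$ beyond separability. It does not cover $C<1$ or the hard margin $C=\infty$. For these cases, a second theorem shows that the leave-one-out estimate, at least, can fail almost completely.

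\bigskip

The closest earlier results are those of \cite{gastpar1,gastpar2}. They prove lower bounds against all estimators for certain parity learners and for learners that are biased towards a large family of nearly orthogonal functions. Other negative results restrict the method of assessment: to uniform convergence \cite{nagarajan}, to bounds that depend on the fitted model \cite{bartlett}, to black-box tests \cite{luo}, or to cross-validation \cite{kearns,nachum}. On the positive side, stability gives estimates for bounded Lipschitz surrogates of the risk of the SVM when $C\to0$ \cite{bousquet}. For stable compression schemes, the size of the compressed set estimates, under mild conditions, the probability that a new example changes this set \cite{campi,garatti}. For the SVM, that probability only bounds the risk from above. A general treatment of estimating probabilities of data-dependent events is given in \cite{feldman}.

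Several ingredients of our construction have precedents. Sharing a secret by values of a polynomial is due to Shamir \cite{shamir}. Priors built from codes, under which a sample leaves one query undetermined, appear in \cite{elder,gastpar1}. Recursions with geometrically decreasing cost are familiar from linear-time codes \cite{spielman}. Widely separated scales turn a symmetric energy function into a feedforward network in \cite{xie}, and a hard optimization instance is embedded in an SVM in \cite{gaertner}. Parity is used against the leave-one-out estimate in \cite{kearns}. The main difficulty here is that the learning algorithm is prescribed. All computation has to be done by randomly sampled points, and a constant fraction of the points one would like to use is missing from the sample.

\bigskip

Section \ref{sec-setup} fixes the setting. Subsection \ref{sec-theory} states the results, and Subsection \ref{sec-construction} describes the construction. Section \ref{sec-applications} draws some consequences. The proofs are collected in the appendix.

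\section{Support Vector Machines}\label{sec-setup}

Let $\mathcal X$ be the closed Euclidean unit ball of $\R^d$. Let $D_n=((x_1,y_1),\dots,(x_n,y_n))$ consist of independent draws from a probability measure $P$ on $\mathcal X\times\{-1,+1\}$. The \emph{risk} of a function $f:\mathcal X\to\R$ is
$$
\Risk_P(f)=P\big(\{(x,y):yf(x)\le0\}\big).
$$
We write $\mathcal P_d$ for the set of finitely supported $P$ for which some $w\in\R^d$ satisfies $y\la w,x\ra>0$ on the support.

For $C\in(0,\infty)$, the SVM is $f_{D_n,C}=\la w,\cdot\ra+b$, where $(w,b)$ minimizes
\begin{equation}\label{eq-svm}
\frac12\|w\|^2+C\sum_{k=1}^n\big(1-y_k(\la w,x_k\ra+b)\big)_+ .
\end{equation}
For the SVM \emph{without offset}, $b$ is fixed to $0$. The vector $w$ is unique. If $b$ is not, any measurable choice is allowed. The value $C=\infty$ stands for the hard margin, where $\|w\|$ is minimized subject to all hinge terms being zero.

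We use the Karush--Kuhn--Tucker (KKT) conditions. A pair $(w,b)$ is optimal if and only if there are multipliers $\alpha_k\in[0,C]$ such that
\begin{equation}\label{eq-kkt}
w=\sum_k\alpha_ky_kx_k,\qquad
\alpha_k=\begin{cases}0&\text{if }y_k(\la w,x_k\ra+b)>1,\\ C&\text{if }y_k(\la w,x_k\ra+b)<1,\end{cases}
\end{equation}
and, for the SVM with offset, $\sum_k\alpha_ky_k=0$. Multipliers that certify one minimizer certify all minimizers. For $C=\infty$, the multipliers are finite and the second case in (\ref{eq-kkt}) must not occur.

An \emph{estimator} is a measurable, possibly randomized, real function $\hat R$ of $D_n$. It may depend on $n$, $d$, and $C$.

\section{Lower Bounds for Error Estimation}

\subsection{Theory}\label{sec-theory}

\begin{theorem}\label{thm-main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n,d\ge n_0$ and $1\le C<\infty$, and consider the SVM with or without offset. For every estimator $\hat R$, there is a $P\in\mathcal P_d$ such that
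$$
P^n\Big(\big|\hat R(D_n)-\Risk_P(f_{D_n,C})\big|\ge c\min\{1,d/n\}\Big)\ge\frac25 .
$$
\end{theorem}

Together with uniform convergence, this determines when consistent estimation is possible.

\begin{corollary}\label{cor-main}
Let $(d_n)$ be a sequence of dimensions and let $1\le C_n<\infty$. Then
$$
\inf_{\hat R}\,\sup_{P}\;\E_{P^n}\big|\hat R(D_n)-\Risk_P(f_{D_n,C_n})\big|\longrightarrow0
\qquad\Longleftrightarrow\qquad \frac{d_n}{n}\longrightarrow0 .
$$
The supremum may be taken over $\mathcal P_{d_n}$ or over all distributions.
\end{corollary}

The constant $c$ produced by the proof is small. For the leave-one-out estimate
$$
\hat R_{\rm loo}(D_n)=\frac1n\sum_{k=1}^n\mathbf 1\big\{y_kf_{D_n^{(-k)},C}(x_k)\le0\big\},
$$
where $D_n^{(-k)}$ omits the $k$-th example, the error can be almost $1$, and for a wider range of $C$.

\begin{theorem}\label{thm-loo}
Consider the SVM without offset. For every $\delta\in(0,1)$, there is an $n_1$ such that, for all $n\ge n_1$ and all $C\in[16/(\delta n),\infty]$, some $P\in\mathcal P_{n^3+3}$ satisfies
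$$
P^n\Big(\big|\hat R_{\rm loo}(D_n)-\Risk_P(f_{D_n,C})\big|\ge1-\delta\Big)\ge1-\delta .
$$
\end{theorem}

\subsection{Construction of the Hard Distributions}\label{sec-construction}

The distribution in Theorem \ref{thm-main} hides a sequence of random signs $\sigma_0,\sigma_1,\dots$. A sample reveals the first $t$ of them, where $t$ depends on the sample, and almost nothing about $\sigma_t$. One further point of a certain kind, called a port, would reveal $\sigma_t$. The SVM is made to compute a hyperplane whose sign at most of the unseen ports is $\sigma_t$.

Other support points serve as the gates of this computation. If the ports are to have constant total mass, a typical gate can be sampled only $O(1)$ times, so many gates will be missing. We do not repair the resulting failures. Instead, the gates carry one-time pads, which ensure that information lost to the SVM is lost to the estimator as well.

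\medskip

\textit{The tree.} Take a complete binary tree with $N=2^L$ leaves, which have height $0$. Put $r_0=1$ and $r_l=\lceil100\,(3/2)^l\rceil$ for $l\ge1$. Each leaf owns one \emph{port}, two \emph{up-gates}, and one \emph{down-gate}. With $r=r_{l-1}$, a node of height $l\ge1$ owns
$$
6+r+2r\lceil\log_2(r+1)\rceil\ \text{ up-gates}\qquad\text{and}\qquad 10r+4\ \text{ down-gates}.
$$
Let $G_l$ be the number of gates owned by a node of height $l$, and let $G$ be the total number of gates. Ports and gates are called \emph{units}.

A \emph{pattern} declares each unit $j$ present ($\chi_j=1$) or absent ($\chi_j=0$). A node is \emph{intact} if all its up-gates are present. Each node has a \emph{count} $t\in\{0,\dots,r_l\}$, which is $0$ if the node is not intact. An intact leaf with port $p$ has count $\chi_p$. If the left and right child of an inner node have counts $t_-$ and $t_+$, we write $s=t_-+t_+$. The count of an intact inner node is
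$$
t=\min\{(s-s_l)_+,\,r_l\},
$$
with integers $s_l\ge0$ specified below. A node is \emph{open} if all its gates are present and, in the case of an inner node, $s_l\le s<s_l+r_l$. A port is \emph{blocked} if some node on the path from its leaf to the root is not open. It is \emph{exposed} if it is absent and not blocked. Every node on the path of an exposed port has count $t<r_l$.

Give each port the intensity $\mu_p=1$ and each gate at height $l$ the intensity $\mu_g=\log(1000\cdot2^lr_l^2G_l)$. Under $\PP_0$, let the units be absent independently with probabilities $e^{-\mu_j}$. Recursively in $l$, set $s_l=\max\{0,\lceil\E_0s-r_l/2\rceil\}$.

\begin{lemma}\label{lem-tree}
There is an absolute constant $c_1$ such that $N+G\le\sum_j\mu_j\le c_1N$. Under $\PP_0$, each port is blocked with probability at most $0.0052$.
\end{lemma}

\textit{The shares.} A randomized \emph{dealer} runs from the root to the leaves, independently of the pattern, and assigns a \emph{share} $\pi_j$ to each unit. It uses accuracies $\delta_l$, starting from $\delta_L=1/100$, and the ranges $H_l=4r_l/\delta_l$.

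A node of height $l$ receives a vector of \emph{secrets} $\sigma=(\sigma_0,\dots,\sigma_{r_l-1})\in[-1,1]^{r_l}$. Its down-gates get the share $0$. Its up-gates get independent \emph{pads} $\pi_g$, uniform on $[-H_l,H_l]^{r_l}$. Put $\bar\sigma=\sigma+\sum_g\pi_g$, summing over these up-gates. At a leaf, the port gets the share $\pi_p=\kappa_0\bar\sigma_0\in[-1,1]$, where $\kappa_0=1/(1+2H_0)$.

At an inner node, let $K_l=s_l+r_l$, draw $\xi$ uniformly from $[-\delta_l/8,\delta_l/8]^{K_l}$, and define
$$
\theta=(\underbrace{0,\dots,0}_{s_l},\bar\sigma)+\xi,\qquad
\phi(m)=\kappa_l\sum_{k=0}^{K_l-1}\rho_l^k\,\theta_k\binom mk\quad(m\in\mathbb Z).
$$
With $r=r_{l-1}$, the left child receives the secrets $(\phi(-1),\dots,\phi(-r))$ and the right child receives $(\phi(0),\dots,\phi(r-1))$. The children use fresh randomness.

The constants are chosen as follows. Since $\theta$ is bounded, we can fix $\kappa_l\in(0,1]$ such that $|\phi(m)|\le1$ whenever $|m|\le r$ and $\rho_l\in(0,1]$. With the difference operator $\Delta\phi(m)=\phi(m+1)-\phi(m)$, put
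\begin{equation}\label{eq-diff}
\theta_k^{(m)}:=\kappa_l^{-1}\rho_l^{-k}\Delta^k\phi(m)=\sum_{k'=k}^{K_l-1}\rho_l^{k'-k}\binom m{k'-k}\theta_{k'}\qquad(0\le k<K_l).
\end{equation}
The map $\theta\mapsto\theta^{(m)}$ is linear, has determinant $1$, and tends to the identity as $\rho_l\to0$. Given $\bar\sigma$, the vector $\theta$ is uniform on a cube. Hence $\theta^{(m)}$ is uniform on a set of the same volume in an $O(\rho_l)$-neighborhood of that cube. We can therefore fix $\rho_l\in(0,1]$ such that, for all $|m|\le r$ and all possible $\bar\sigma$,
\begin{equation}\label{eq-rho}
\|\theta^{(m)}-\theta\|_\infty\le\delta_l/8
\qquad\text{and}\qquad
d_{\rm TV}\big(\mathcal L(\theta^{(m)}\mid\bar\sigma),\mathcal L(\theta\mid\bar\sigma)\big)\le\delta_l/8 .
\end{equation}
Finally, set
\begin{equation}\label{eq-delta}
\delta_{l-1}=\kappa_l(\rho_l/2)^{K_l}\,\delta_l/8 .
\end{equation}

The \emph{view} of a node is the family of shares of the present units in its subtree.

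\begin{lemma}\label{lem-privacy}
Fix a pattern and a node of height $l$ with count $t$. If two vectors of secrets for this node agree in the coordinates $k<t$, then the corresponding laws of its view have total variation distance at most $\delta_l$.
\end{lemma}

\textit{The network.} Each unit will have an activation $a_j\in[0,1]$. A \emph{form} is an expression $\omega+\sum_j\omega_j(\pi_j)\,a_j$, where $\omega$ is a constant and $\omega_j$ is an affine function of the share of unit $j$ alone. Forms constitute a vector space. Each form is bounded, uniformly over all activations in $[0,1]$ and all shares.

An \emph{$\eta$-network} consists of the following data.
\begin{itemize}
\item An ordering of the gates.
\item For each gate $g$, an \emph{input} form $A_g$ in the ports and the earlier gates, and a constant $\eps_g>0$ with $\eps_g\sup|A_g|\le\eta$.
\item For each port $p$, a \emph{readout} $O_p=\pi_pO_p'+O_p''$, where $O_p'$ and $O_p''$ are forms in the gates.
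\end{itemize}
Given a pattern and activations of the ports, the gates are evaluated in order by
\begin{equation}\label{eq-activation}
a_g=\chi_g\cdot\big(1-\eps_g(A_g)_+\big).
\end{equation}
Thus $a_g$ is within $\eta$ of $\chi_g$, so that a gate reports its own presence. The value it computes is contained in the small deviation from $1$.

Fix $\eta_0\in(0,1/3)$ such that
\begin{equation}\label{eq-eta}
5\eta_0/\kappa_0\le\delta_0/2\qquad\text{and}\qquad\eta_0G_lH_l\le\delta_l/8\quad(0\le l\le L).
\end{equation}
From now on, the root receives secrets in $\{-1,+1\}^{r_L}$. If its count $t$ is less than $r_L$, we write $\sigma^*=\sigma_t$.

\begin{lemma}\label{lem-network}
For every $\eta\in(0,\eta_0]$, there is an $\eta$-network with the following properties.
\begin{itemize}
\item[(a)] Each port $p$ enters the input of only one gate $g(p)$. This gate belongs to the leaf of $p$, and its input is $(4+\pi_p)a_p-1$.
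\item[(b)] Consider any pattern and any outcome of the dealer. Let $a_p=0$ for absent ports and $a_p\in[1-\eta_0,1]$ for present ports. Then $\sigma^*O_p>0$ for every exposed port $p$.
\end{itemize}
\end{lemma}

\textit{The support points.} In the SVM, the nonlinearity in (\ref{eq-activation}) will come from the constraint $\alpha_k\le C$. Repeated points would relax this constraint, so each gate gets many variants. Fix a set $\mathcal Q\subset(0,\eta_0)$ of $100n^2$ \emph{tags}. A \emph{type} is a port, a pair $(g,q)$ of a gate and a tag, or the symbol $0$, called the \emph{anchor}.

A sequence $J=((i_1,y_1),\dots,(i_n,y_n))$ of types and labels defines a pattern: a unit is present if it occurs in $J$, with any tag. We call $J$ \emph{regular} if no type $(g,q)$ occurs twice, at most $n/12$ entries have a type other than $0$, and each of $(0,+1)$ and $(0,-1)$ occurs at least $2n/5$ times.

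\begin{proposition}\label{prop-svm}
Let $n\ge3$ and $1\le C<\infty$. There is a $\tau_0>0$ such that, for all $\tau\in(0,\tau_0)$, one can assign to each type $i$ a vector $z_i$ in the unit ball of $\R^{1+N+3G}$, depending continuously on the shares, with the following properties.
\begin{itemize}
\item[(a)] Some vector has a positive inner product with every $z_i$.
\item[(b)] $\la z_i,z_{i'}\ra$ depends on no shares other than those of the units of $i$ and $i'$.
\item[(c)] Fix a regular $J$ and an outcome of the dealer. For all sufficiently small $\tau$, the SVM trained on $(y_kz_{i_k},y_k)_{k\le n}$, with or without offset, has $b=0$. It satisfies $\la w,z_i\ra>0$ for every type $i$ that is not an absent port, and $\sigma^*\la w,z_p\ra>0$ for every exposed port $p$.
\end{itemize}
\end{proposition}

A random rotation of the vectors $z_i$ finally ensures that the estimator learns only inner products between sampled points.

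\section{Applications}\label{sec-applications}

In the first three examples, let $d\ge n\ge n_0$ and $1\le C<\infty$.

\medskip

\textbf{Example 1}: Generalization bounds

Let $U(D_n)$ be any upper bound on $\Risk_P(f_{D_n,C})$ that holds with probability at least $0.9$ for every $P\in\mathcal P_d$. It may use margins, support vectors, or any other feature of the data and the algorithm. By Theorem \ref{thm-main} with $\hat R=U$, there is a $P\in\mathcal P_d$ under which $U$ exceeds the risk by at least $c$ with probability at least $0.3$. So the SVM has no generalization bound that becomes uniformly tight in the sense of \cite{gastpar2}. \hfill$\Box$

\medskip

\textbf{Example 2}: Confidence intervals

Let an interval cover the risk with probability at least $0.9$ for every $P\in\mathcal P_d$, and apply Theorem \ref{thm-main} to its midpoint. For some $P\in\mathcal P_d$, the interval has length at least $2c$ with probability at least $0.3$. \hfill$\Box$

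\medskip

\textbf{Example 3}: A fixed kernel

The unit ball of $\ell_2$ contains the unit ball of every $\R^d$. Hence, for the linear kernel on this fixed input space and the fixed value $C=1$, the minimax error of risk estimation stays bounded away from zero as $n\to\infty$. \hfill$\Box$

\medskip

\textbf{Example 4}: Stability of the predicted labels

Minimizing the average hinge loss plus $\lambda\|w\|^2$ corresponds to $C=1/(2\lambda n)$. For fixed $\lambda$ and without offset, deleting one example changes the decision function uniformly by $O(1/n)$ \cite{bousquet}. Nevertheless, Theorem \ref{thm-loo} applies whenever $\lambda\le\delta/32$. In its proof, deleting a typical example reverses the predicted label on a set of mass at least $1-\delta$. Thus uniform stability of the decision function does not give the stability of labels on which \cite{rogers,devroye} rely. \hfill$\Box$

\section{Conclusions}

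For $1\le C<\infty$, the risk of the two-class SVM can be estimated consistently, uniformly over all distributions, exactly when $d=o(n)$. In that case the training error already suffices. The lower bound rests on (i) a sharing scheme in which one more point reveals one more secret, (ii) a decoder of linear size, (iii) pads that hide from the estimator whatever the decoder fails to read, and (iv) a realization of the decoder by the multipliers of the SVM.

The pads can be read because a present gate has a multiplier near $C$ whichever branch of its nonlinearity is active. This device is not available for the hard margin. We do not know whether the constant lower bound against all estimators extends to $C=\infty$ or to $C\to0$. The exact minimax rate for $d=o(n)$ is not determined here either.

\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma \ref{lem-tree}]
All intensities are at least $1$. The gates of a node of height $l$ have total intensity $O((l+1)^2(3/2)^l)$, and there are $2^{-l}N$ such nodes. Summing over $l$ gives the first assertion.

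A node of height $l$ lacks one of its gates with probability at most $2^{-l}r_l^{-2}/1000$. These bounds sum to at most $0.002$. Let $\nu_l$ be the variance of the count at height $l$. The count of an inner node is the product of an indicator and an independent variable in $[0,r_l]$, which is a $1$-Lipschitz function of $s$. Moreover, $s$ has variance $2\nu_{l-1}$. Hence
$$
\nu_0\le1/4,\qquad\nu_l\le2\nu_{l-1}+2^{-l}/1000,
$$
so that $\nu_l\le2^l$. By the choice of $s_l$, the inequality $|s-\E_0s|<r_l/2$ implies $s_l\le s<s_l+r_l$. By Chebyshev's inequality, it fails with probability at most $4\cdot2^l/r_l^2\le4\cdot10^{-4}(8/9)^l$. These bounds sum to $0.0032$ over $l\ge1$. A union bound along the path of the port completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-privacy}]
Two vectors of secrets differ by at most $2$ in each coordinate. Shifting a pad by such a difference changes its law by at most $r_l/H_l=\delta_l/4$ in total variation. Consequently, if the node is not intact, the joint laws of $\bar\sigma$ and the present pads of the node differ by at most $\delta_l/4$ for any two vectors of secrets.

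We use induction on $l$. Consider a leaf. If $t=1$, the two secrets coincide. If the port is absent, the view does not depend on the secret. In the remaining case the leaf is not intact, and the preceding observation applies.

Now consider an inner node. Replace by $0$ the secrets of the left child from index $t_-$ on and those of the right child from index $t_+$ on. By induction, applied conditionally on the randomness of the node, this changes each of the two laws of the view by at most $2\delta_{l-1}$. After the change, the view is a fixed randomized function of the present pads of the node and of $\phi(-t_-),\dots,\phi(t_+-1)$. By Newton's interpolation formula and (\ref{eq-diff}), these $s$ values are determined by $\theta_k^{(-t_-)}$, $k<\min\{s,K_l\}$.

It remains to compare the two joint laws of these coordinates and the present pads. By (\ref{eq-rho}), replacing $\theta^{(-t_-)}$ by $\theta$ changes each law by at most $\delta_l/8$. If the node is intact, the coordinates $\theta_k$ with $k<\min\{s,K_l\}$ involve only $\sigma_0,\dots,\sigma_{t-1}$, so the two laws now agree. Otherwise they differ by at most $\delta_l/4$. In total, the distance is at most $4\delta_{l-1}+\delta_l/4+\delta_l/4\le\delta_l$.
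\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-network}]
We define the gates one after another: first the up-gates by increasing height, then the down-gates by decreasing height. When a gate $g$ is given the input $A$, we set $\eps_g=\eta/(1+\sup|A|)$. If $g$ is present, the form $(1-a_g)/\eps_g$ equals $A_+$. We denote this form by $[A]_+$. Two operations are used repeatedly, and both are exact when the gates involved are present.
\begin{itemize}
\item \emph{Switch.} Let $M=\sup|A|$, and let $E$ be a form whose value is $0$ or $1$. Then $[A+2ME-M]_+-ME$ has the value $EA$. This takes one gate.
\item \emph{Table.} Let $T$ be a form whose value is in $\{0,\dots,r\}$. Every real function of this value is an affine combination of the $r$ forms $[T-k]_+$, $0\le k<r$.
\end{itemize}
For each node, define the following forms, with sums over its own up-gates:
$$
F=\sum_g(1-a_g),\qquad\Pi_k=\sum_g\pi_{g,k}\,a_g .
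$$
If the node is not intact, then $F\ge1$. If it is intact, (\ref{eq-eta}) gives
\begin{equation}\label{eq-pads}
0\le F\le1/3\qquad\text{and}\qquad|\bar\sigma_k-\Pi_k-\sigma_k|\le\delta_l/8 .
\end{equation}

\textit{Upward pass.} For each node, we construct forms $T,S_0,\dots,S_{r_l-1}$ such that
\begin{equation}\label{eq-up}
\text{if the node is intact, then }\;T=t\;\text{ and }\;|S_k-\sigma_k|\le\delta_l\text{ for }k<t .
\end{equation}

At a leaf, let
$$
Q=[(4+\pi_p)a_p-1]_+,\qquad T=Q-[Q-1]_+,\qquad S_0=(Q-3)/\kappa_0-\Pi_0 .
$$
No other gate will use $a_p$, so (a) holds. Suppose that the leaf is intact. If $p$ is absent, then $Q=T=0$. If $p$ is present, then $Q\ge1$, $T=1$, and $|Q-3-\pi_p|\le5\eta_0$. So (\ref{eq-up}) follows from (\ref{eq-eta}) and (\ref{eq-pads}).

At an inner node, write $r=r_{l-1}$ and mark the forms of the children by $-$ and $+$. All statements about values assume that the node is intact. The form $[2-3F^\pm]_+-[1-3F^\pm]_+$ is the indicator that the respective child is intact. Multiplying it with $T^\pm$ by a switch yields a form with value $t_\pm$. This takes six gates for both children. A table of $r$ gates then gives the binary digits of $t_-$.

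Arrange the outputs of the children in an array indexed modulo $2r$, by $Y_{-1-k}=S_k^-$ and $Y_k=S_k^+$ for $0\le k<r$. Shifting such an array by a fixed power of two, conditionally on a binary digit, takes $2r$ switches. After $\lceil\log_2(r+1)\rceil$ such stages, we have forms $Z_m$ with values $Y_{m-t_-}$. This uses up the up-gates. By (\ref{eq-up}) for the children,
\begin{equation}\label{eq-Z}
|Z_m-\phi(m-t_-)|\le\delta_{l-1}\qquad(0\le m<s).
\end{equation}
For $k<r_l$ and $k'=s_l+k$, put $S_k=0$ if $k'\ge2r$, and otherwise
$$
S_k=\kappa_l^{-1}\rho_l^{-k'}\sum_{m=0}^{k'}(-1)^{k'-m}\binom{k'}mZ_m\;-\;\Pi_k .
$$
If $k<t$, then $k'<s\le2r$. By (\ref{eq-Z}) and (\ref{eq-delta}), the first term is then within $\delta_l/8$ of $\theta_{k'}^{(-t_-)}$. That number is within $\delta_l/8$ of $\theta_{k'}$ by (\ref{eq-rho}), and $\theta_{k'}$ is within $\delta_l/8$ of $\bar\sigma_k$. With (\ref{eq-pads}), we get $|S_k-\sigma_k|\le\delta_l/2$. Finally, let $T=[s-s_l]_+-[s-s_l-r_l]_+$, where $s$ stands for the sum of the two forms with values $t_\pm$.

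The last formula needs two gates. They are obtained without changing the number of up-gates by economizing on the two indicators above. Instead of two gates and a switch for each child, use the two gates
$$
E^\pm=[3F^\pm-1]_+\qquad\text{and}\qquad[T^\pm-ME^\pm]_+,\quad M=\sup|T^\pm| .
$$
If the child is intact, then $E^\pm=0$ and the second form has the value $t_\pm$. Otherwise $E^\pm\ge2$ and it has the value $0=t_\pm$. So four gates compute $t_-$ and $t_+$, and two compute $T$. This establishes (\ref{eq-up}) with the stated number of up-gates.

\textit{Downward pass.} Each node receives two forms $B$ and $V$. The root receives $B=1$ and $V=0$. We maintain the following property at every node on the path of an exposed port, where $\sigma$ and $t$ are the secrets and the count of that node:
\begin{equation}\label{eq-down}
B\in\{-1,+1\}\qquad\text{and}\qquad\sigma^*B\,(\sigma_t-V)\ge\delta_l .
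\end{equation}
It holds at the root.

Consider an inner node and a fixed integer $s\in\{0,\dots,2r\}$ with $s_l\le s<K_l$. Define numbers $\gamma_\pm$ and forms $\Gamma_\pm$ by
\begin{align*}
\gamma_+&=\kappa_l^{-1}\rho_l^{-s},&
\Gamma_+&=\gamma_+\sum_{m=0}^{s-1}(-1)^{s-m}\binom smZ_m-\Pi_{s-s_l},\\
\gamma_-&=(-1)^s\gamma_+,&
\Gamma_-&=\gamma_+\sum_{m=0}^{s-1}(-1)^{s-m-1}\binom s{m+1}Z_m-\Pi_{s-s_l}.
\end{align*}
For this value of $s$, the children are to receive
$$
B^\pm=\operatorname{sign}(\gamma_\pm)\,B,\qquad V^\pm=(V-\Gamma_\pm)/\gamma_\pm .
$$
For the other values $s\in\{0,\dots,2r\}$, they are to receive $0$. A table of $2r$ gates gives the indicators of the $2r+1$ possible values of $t_-+t_+$, and $4(2r+1)$ switches select the four forms that belong to the actual value. These are the $10r+4$ down-gates.

Suppose that the path of an exposed port runs through the node and its child $\pm$. Then the node is open and $t=s-s_l$. Let $\psi$ be the secret of that child with index $t_\pm<r$. That is, $\psi=\phi(t_+)$ for the right child and $\psi=\phi(-t_--1)$ for the left child. If the values in (\ref{eq-Z}) were exact, $\gamma_\pm\psi+\Gamma_\pm+\Pi_t$ would equal $\theta_s^{(-t_-)}$ or $\theta_s^{(-t_--1)}$, respectively. The same four error terms as in the upward pass therefore give
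$$
|\gamma_\pm\psi+\Gamma_\pm-\sigma_t|\le\delta_l/2 .
$$
Hence, by (\ref{eq-down}) and (\ref{eq-delta}),
$$
\sigma^*B^\pm(\psi-V^\pm)=\frac{\sigma^*B\,(\gamma_\pm\psi+\Gamma_\pm-V)}{|\gamma_\pm|}\ge\frac{\kappa_l\rho_l^s\delta_l}2\ge\delta_{l-1}.
$$
This is (\ref{eq-down}) for the child.

At a leaf, the down-gate is a switch controlled by $(1+B)/2$. It yields a form $O_p''$ with value $-B(\Pi_0+V)$. Put $O_p'=B/\kappa_0$. For an exposed port, we obtain $O_p=B(\bar\sigma_0-\Pi_0-V)$. By (\ref{eq-pads}) and (\ref{eq-down}), $\sigma^*O_p\ge7\delta_0/8>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-svm}]
\textit{Step 1: The vectors.} For $q\in\mathcal Q$, let $\zeta_q=(1,q,\sqrt{q-q^2})\in\R^3$. Then $\|\zeta_q\|^2=1+q$, which is the sum of the first two coordinates. The last two coordinates are positive and strictly increasing in $q$. Hence we can choose $\eta\in(0,\eta_0]$ such that
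\begin{equation}\label{eq-tags}
(1-\eta)\la\zeta_q,\zeta_{q'}\ra>(1+\eta)(1+q)\qquad\text{for all tags }q<q' .
\end{equation}
Take the network of Lemma \ref{lem-network} for this $\eta$, number its gates $1,\dots,G$ in order, and write
$$
1-\eps_gA_g=W_g+\sum_{j<g}W_{gj}a_j+\sum_pW_{gp}a_p,\qquad O_p=O_{p0}+\sum_gO_{pg}a_g .
$$
All coefficients are bounded uniformly in the shares. Each depends only on the shares of the units among its indices. Moreover, $W_{gp}=0$ unless $g=g(p)$.

Let $\mathcal V=\R^N\oplus(\R^3)^G$. Let $v_p$ be the standard basis vectors of $\R^N$, and let $v_{g,q}$ be the vector $\zeta_q$ placed in the $g$-th copy of $\R^3$. Equip $\mathcal V$ with the symmetric bilinear form given by
\begin{align*}
\la v_p,v_{p'}\ra&=(1-\tau)\,\mathbf 1\{p=p'\},\\
\la v_{g,q},v_{g,q'}\ra&=\tau^g\la\zeta_q,\zeta_{q'}\ra,\\
\la v_{g,q},v_{j,q'}\ra&=-\tau^g(1+q)W_{gj}\qquad(j<g),\\
\la v_{g,q},v_p\ra&=-C\tau^gW_{gp}+\tau^{G+1}O_{pg}.
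\end{align*}
Such a form exists because both $1$ and $1+q$ are linear functions of $\zeta_q$. If the basis of the $g$-th block is rescaled by $\tau^{-g/2}$, the matrix of the form is the identity plus $O(\sqrt\tau)$, uniformly in the shares. So the form is an inner product for small $\tau$.

Adjoin a vector $h$ orthogonal to $\mathcal V$ with $\|h\|^2=2/(Cn)<1$. Put $z_0=h$ and $z_i=(1-\beta_i)h+v_i$ for the other types, where
$$
\beta_{g,q}=C\tau^g(1+q)W_g,\qquad
\beta_p=1-C^2\tau^{g(p)}W_{g(p)p}-C\tau^{G+1}O_{p0}.
$$
The space is identified with the Euclidean space $\R^{1+N+3G}$ through the symmetric square root of its Gram matrix.

As $\tau\to0$, we have $z_{g,q}-h\to0$, $z_p-v_p\to0$, and $\|z_p\|^2=1-\tau+O(\tau^2)$, uniformly in the shares. Thus, for small $\tau_0$, all $z_i$ lie in the unit ball and $|1-\beta_i|\le2$. The inner products of $h/\|h\|^2+\sum_pv_p$ with the $z_i$ all tend to $1$, which gives (a). Property (b) can be read off the definitions.

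\textit{Step 2: Removing the anchor.} Fix a regular $J$ and the shares. Let $I$ be the set of $k$ with $i_k\ne0$, so that $|I|\le n/12$. Let $v\in\mathcal V$ minimize
$$
\frac12\|v\|^2+C\sum_{k\in I}\big(\beta_{i_k}-\la v,v_{i_k}\ra\big)_+ .
$$
Then $v=\sum_{k\in I}\alpha_kv_{i_k}$ with $\alpha_k\in[0,C]$. Here $\alpha_k=0$ if the \emph{residual} $\la v,v_{i_k}\ra-\beta_{i_k}$ is positive, and $\alpha_k=C$ if it is negative. Put $w=(Cn/2)h+v$. Then
\begin{equation}\label{eq-margin}
\la w,z_0\ra=1,\qquad\la w,z_i\ra=1+\la v,v_i\ra-\beta_i\quad(i\ne0).
\end{equation}
Assign to the anchors with label $\pm1$ the total multiplier
$$
\frac12\Big(\frac{Cn}2-\sum_{k\in I}\alpha_k(1-\beta_{i_k})\mp\sum_{k\in I}\alpha_ky_k\Big)\;\in\;\Big[\frac{Cn}8,\frac{3Cn}8\Big],
$$
spread evenly over their at least $2n/5$ copies. Each copy receives a multiplier in $(0,C)$. Now $w=\sum_k\alpha_kz_{i_k}$ and $\sum_k\alpha_ky_k=0$. By (\ref{eq-kkt}) and (\ref{eq-margin}), the pair $(w,0)$ minimizes (\ref{eq-svm}), with or without offset. An anchor has a multiplier in $(0,C)$ and hence margin exactly $1$ under every minimizer. This forces $b=0$.

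\textit{Step 3: The multipliers evaluate the network.} Let $\alpha_p$ be the total multiplier of the copies of port $p$. Let $Ca_{g,q}$ be the multiplier of type $(g,q)$, with $a_{g,q}=0$ if this type does not occur. By regularity, $a_{g,q}\in[0,1]$. For a present gate $g$, let $q_g$ be its largest tag in $J$. Let $(a_j)$ be the activations of the network for the port activations
$$
a_p=\chi_p/(1+q_{g(p)}),
$$
where $q_{g(p)}$ is read as $0$ if $g(p)$ is absent. These port activations are admissible in Lemma \ref{lem-network}(b). We claim that, as $\tau\to0$,
\begin{equation}\label{eq-limit}
\alpha_p\to\chi_p\qquad\text{and}\qquad\sum_qa_{g,q}\to a_g .
\end{equation}
The multipliers are bounded, so it suffices to identify an arbitrary cluster point $(\bar\alpha_p,\bar a_{g,q})$.

The residual of a present port is $\alpha_p-1+O(\tau)$. If $\bar\alpha_p>1$, its multipliers eventually vanish. If $\bar\alpha_p<1$, they eventually equal $C\ge1$. Both cases are contradictory, so $\bar\alpha_p=1$.

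For the gates, we use induction on $g$. Absent gates are trivial. For a present gate, the residual of type $(g,q)$, divided by $C\tau^g$, equals
$$
\sum_{q'}\la\zeta_q,\zeta_{q'}\ra a_{g,q'}-(1+q)\Big(W_g+\sum_{j<g}W_{gj}\sum_{q'}a_{j,q'}\Big)-\sum_pW_{gp}\alpha_p+O(\tau).
$$
The contributions of later gates and of the readouts are contained in the term $O(\tau)$. Along the sequence defining the cluster point, this expression converges to
\begin{equation}\label{eq-residual}
\sum_{q'}\la\zeta_q,\zeta_{q'}\ra\bar a_{g,q'}-(1+q)u_q,
\qquad u_q:=W_g+\sum_{j<g}W_{gj}a_j+\sum_p\frac{W_{gp}\chi_p}{1+q}.
\end{equation}
Each $u_q$ is a value of $1-\eps_gA_g$, so $|u_q-1|\le\eta$. The sign conditions on the multipliers pass to the limit. They say that $(\bar a_{g,q})_q$, indexed by the sampled tags of $g$, minimizes the convex function
$$
(e_q)_q\;\mapsto\;\frac12\Big\|\sum_qe_q\zeta_q\Big\|^2-\sum_q(1+q)u_qe_q\qquad\text{over }e_q\in[0,1].
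$$
Its gradient at the cluster point is (\ref{eq-residual}).

Consider the point with $e_{q_g}=\min\{1,u_{q_g}\}$ and all other coordinates $0$. There, the partial derivative for $q_g$ is $-(1+q_g)(u_{q_g}-1)_+$, and those for $q<q_g$ are strictly positive by (\ref{eq-tags}). So this point is a minimizer. All minimizers have the same vector $\sum_qe_q\zeta_q$ and hence the same gradient. They must therefore vanish for $q<q_g$, so the minimizer is unique. Since $\min\{1,u_{q_g}\}=a_g$ by (\ref{eq-activation}), this proves (\ref{eq-limit}).

\textit{Step 4: The predictions.} By (\ref{eq-margin}) and Step 3, $\la w,z_i\ra\to1$ for the anchor, for all types $(g,q)$, and for all present ports.

Let $p$ be exposed. Then $g=g(p)$ is present and has input $-1$, so $u_q=1+\eps_g>1$ for all $q$. The limit (\ref{eq-residual}) is strictly negative for $q_g$ and strictly positive for the other sampled tags. Hence $\sum_qa_{g(p),q}=1$ holds \emph{exactly} for small $\tau$. Since $\alpha_p=0$, it follows that
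\begin{align*}
\la w,z_p\ra&=1-\beta_p+C\sum_g\big(-C\tau^gW_{gp}+\tau^{G+1}O_{pg}\big)\sum_qa_{g,q}\\
&=C\tau^{G+1}\Big(O_{p0}+\sum_gO_{pg}\sum_qa_{g,q}\Big).
\end{align*}
By (\ref{eq-limit}), the last bracket converges to the readout $O_p$. By Lemma \ref{lem-network}(b), $\sigma^*O_p>0$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $N$ be the largest power of two with $24c_1N\le\min\{n,d\}$. Then $1+N+3G\le d$ and $N>\min\{n,d\}/(48c_1)$.

\textit{The prior.} Draw the secrets of the root as independent uniform signs, and run the dealer. Regard the vectors $z_i$ of Proposition \ref{prop-svm} as elements of $\R^d$. Let $\Omega$ be an independent, uniformly distributed orthogonal $d\times d$ matrix. Let $P$ be the law of $(y\,\Omega z_i,y)$, where $y$ is a uniform sign and $i$ is an independent type. Each port has probability $1/n$, each type $(g,q)$ has probability $\mu_g/(n|\mathcal Q|)$, and the anchor has the remaining probability, which is at least $23/24$. By Proposition \ref{prop-svm}(a), $P\in\mathcal P_d$.

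The sample $D_n$ is generated from a sequence $J$ of $n$ independent types and labels. This sequence is independent of the secrets, the dealer, and $\Omega$. Neither its law nor that of the shares depends on $\tau$. We write $\PP$ for the joint law of all these variables.

\textit{The good event.} Let $\mathcal E$ be the event that $J$ is regular, at most $N/10$ ports are blocked, and at least $N/3$ ports are absent. It depends only on $J$.

Every event determined by the pattern has at most twice its probability under $\PP_0$. To see this, let the numbers of occurrences of the units and of the anchor be independent Poisson variables with means $\mu_j$ and $\mu_0=n-\sum_j\mu_j$. Then the pattern has the law $\PP_0$. Conditioning on the total being $n$ gives the actual law, and multiplies the probability of any configuration of the units by at most
$$
\frac{\max_k\PP({\rm Poi}(\mu_0)=k)}{\PP({\rm Poi}(n)=n)}\le\frac{e\sqrt n}{\sqrt{2\pi\lfloor\mu_0\rfloor}}\le2 .
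$$
Here we used Stirling's inequalities and $\lfloor\mu_0\rfloor\ge n/2$.

Under $\PP_0$, more than $N/10$ ports are blocked with probability at most $0.052$, by Lemma \ref{lem-tree} and Markov's inequality. Since $e^{-1}>1/3$, fewer than $N/3$ ports are absent with probability $o(1)$ as $N\to\infty$. Under $\PP$, some type $(g,q)$ is repeated with probability at most $\binom n2/|\mathcal Q|\le0.005$. The other two conditions for regularity fail with probability $o(1)$ by Hoeffding's inequality. Thus $\PP(\mathcal E)\ge0.88$ if $n_0$ is large enough. On $\mathcal E$, at least $7N/30$ ports are exposed. In particular, $\sigma^*$ is defined.

\textit{The risk determines $\sigma^*$.} By dominated convergence, we can fix $\tau$ such that the following holds: with probability at most $0.01$, the event $\mathcal E$ occurs but the conclusion of Proposition \ref{prop-svm}(c) fails. The SVM is equivariant under $\Omega$. So, on $\mathcal E$ and outside this exceptional event,
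\begin{equation}\label{eq-gap}
\Risk_P(f_{D_n,C})\le\frac N{10n}\;\text{ if }\sigma^*=+1,\qquad
\Risk_P(f_{D_n,C})\ge\frac{7N}{30n}\;\text{ if }\sigma^*=-1 .
\end{equation}

\textit{The sample does not determine $\sigma^*$.} Condition on a sequence $J$ in $\mathcal E$. Then the count of the root is fixed and $\sigma^*$ is a uniform sign. Two tuples of vectors with the same Gram matrix differ by an orthogonal map. Hence, given the shares, the law of $D_n$ depends only on the Gram matrix of $z_{i_1},\dots,z_{i_n}$. By Proposition \ref{prop-svm}(b), this matrix is a function of the view of the root. Apply Lemma \ref{lem-privacy} and average over the other secrets. It follows that the laws of $D_n$ given $\sigma^*=+1$ and given $\sigma^*=-1$ have total variation distance at most $1/100$. So every guess of $\sigma^*$ based on $D_n$ is wrong with conditional probability at least $0.495$.

Now guess $\sigma^*=-1$ exactly if $\hat R(D_n)>N/(6n)$. When (\ref{eq-gap}) holds, a wrong guess implies an estimation error of at least $N/(15n)$. Therefore
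$$
\PP\Big(\big|\hat R(D_n)-\Risk_P(f_{D_n,C})\big|\ge\frac N{15n}\Big)\ge0.88\cdot0.495-0.01>\frac25 .
$$
The left-hand side is an average over the prior, so some $P\in\mathcal P_d$ attains at least this value. The theorem follows with $c=1/(720c_1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-main}]
If $d_n/n$ does not tend to $0$, Theorem \ref{thm-main} bounds the minimax error away from zero along a subsequence. Conversely, for a class of sets with VC dimension $v$, the expected largest deviation between empirical and true probabilities is $O(\sqrt{v/n})$, uniformly in $P$; see \cite[Theorems 2.6.7 and 2.14.1]{vdv}. The error sets of affine classifiers on $\R^d$ have VC dimension $O(d)$. So the training error estimates the risk with expected error $O(\sqrt{d_n/n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-loo}]
This proof is independent of the preceding ones. We construct vectors $z$ of norm at most $2$ and let $P$ be the law of $(yz/2,y)$ with a uniform sign $y$. The SVM then has the same margins as the SVM for the vectors $z$ with cost $C'=C/4\ge4/(\delta n)$. Put $\alpha_0=\min\{C',1\}$.

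Let $N=n^3$, let $e_0,e_*,e_\circ,e_1,\dots,e_N$ be orthonormal, and put $\bar e=e_1+\dots+e_N$. With $k_0=(1-3\delta/4)n$, let $\mathcal M$ be the set of $m\in2\mathbb Z+\frac12$ such that $|m-k_0|\le2n^{2/3}$. For a small $\eps>0$, define
\begin{align*}
z_j&=e_j+\sqrt{\eps^5/\alpha_0}\;e_*&&(1\le j\le N),\\
g_m&=\big(1-\eps^3+\eps^4\alpha_0m^2/2\big)e_0+\eps e_\circ-\eps^4m\,\bar e&&(m\in\mathcal M).
\end{align*}
Give $e_0$ the mass $\delta/2$. Spread the mass $\delta/4$ evenly over the $g_m$ and the rest evenly over the $z_j$. For small $\eps$, all norms are at most $2$, and $e_0+\bar e$ separates the distribution.

Call a sample \emph{typical} if every $g_m$ occurs, $e_0$ occurs at least $\delta n/4$ times, no $z_j$ is repeated, and the number $k$ of sampled $z_j$ satisfies $|k-k_0|\le n^{2/3}$. With probability tending to $1$ as $n\to\infty$, the sample $D_n$ and all samples $D_n^{(-k')}$, $1\le k'\le n$, are typical. This probability depends neither on $\eps$ nor on $C$.

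We compute the SVM for a typical sample as $\eps\to0$, with $n$ and $C$ fixed. Let $T$ be the set of sampled indices $j$, and let $m\in\mathcal M$ be the unique element nearest to $k$. Thus $k-m=-\frac12$ if $k$ is even and $k-m=\frac12$ if $k$ is odd. Consider
$$
w=e_0+\mu\,(\eps e_\circ-\eps^4m\,\bar e)+\alpha\sum_{j\in T}z_j .
$$
For $m'\in\mathcal M$,
\begin{equation}\label{eq-loo}
\la w,g_{m'}\ra-1=\mu\eps^2-\eps^3+\eps^4\big(\alpha_0m'^2/2-\alpha km'\big)+\mu\eps^8mm'N .
\end{equation}
For $\alpha\in[0,2]$, choose $\mu=\mu(\alpha)$ such that (\ref{eq-loo}) vanishes at $m'=m$. Then $\mu$ is affine in $\alpha$, and $\mu=\eps+O(\eps^2)$ uniformly. The margin of $z_j$ is
$$
u(\alpha)=\eps^5\alpha k/\alpha_0-\mu(\alpha)\eps^4m=O(\eps^5)
$$
for $j\notin T$, and it is $\alpha+u(\alpha)$ for $j\in T$. By the intermediate value theorem, there is an $\alpha\in[0,2]$ with $\alpha=\min\{C',1-u(\alpha)\}$. It satisfies $\alpha=\alpha_0+O(\eps^5)$. For $m'\ne m$, the expression (\ref{eq-loo}) then equals
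$$
\tfrac12\eps^4\alpha_0\big((m'-k)^2-(m-k)^2\big)+o(\eps^4)>0 .
$$
So (\ref{eq-kkt}) holds with the multiplier $\alpha$ for each sampled $z_j$, the total multiplier $\mu$ for $g_m$, zero for the other $g_{m'}$, and the total multiplier $1-\mu\la g_m,e_0\ra\in(0,1)$ for $e_0$. The last value is admissible because $C'\delta n/4\ge1$. Hence $w$ is the SVM.

Since $u(\alpha)=\eps^5(k-m)+o(\eps^5)$, all unseen $z_j$ are misclassified if $k$ is even, and none is misclassified if $k$ is odd. All other support points are classified correctly. There are finitely many typical samples of size at most $n$, so one $\eps$ works for all of them.

Deleting a sampled $z_j$ makes it unseen and changes the parity of $k$. Therefore, if $k$ is odd, the risk is $0$ and $\hat R_{\rm loo}=k/n$. If $k$ is even, then $\hat R_{\rm loo}=0$ and the risk is at least $(1-3\delta/4)(1-n^{-2})$. In both cases, the difference is at least $1-\delta$ for large $n$.
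\end{proof}

\end{document}
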